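\documentclass[11pt, leqno]{article}

\title{Characterization of H-matrices that are diagonally dominant in a block H\"older norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{df}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\begin{document}
\maketitle

\begin{abstract}
We extend the characterization of diagonally dominant H-matrices by
nonzero elements chains to every matrix of order $n$ whose nonnegative
Jacobi matrix $B$ satisfies $\|B\|\leq 1$ for a norm
$\|x\|=\max_\alpha\|x_\alpha\|_{p_\alpha}$. The partition of $x$ into
blocks and the exponents $1<p_\alpha<\infty$ are arbitrary, and blocks
of size one give ordinary diagonal dominance. We first show that the
chain criterion remains necessary and sufficient if a chain may also
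end in a cycle whose gain differs from one. The gains are read off from
norm-attaining vectors of the block rows, and for equal exponents a
single choice of these vectors is enough. We then prove that such a
matrix is an H-matrix if and only if $\|B^n\|<1$. The power $n$ cannot
be lowered in general, and for some other absolute norms no fixed power
works.
\end{abstract}

\section{Introduction and notation}

Matrices have order $n\geq 2$, inequalities between vectors or matrices
are entrywise, and $\rho$ is the spectral radius. We write
$$N:=\{1,\ldots,n\},\qquad e:=(1,\ldots,1)^T,\qquad
x^{[p]}:=(x_j^p)_j\ \mbox{ for }x\geq 0,$$
$$r_i(A):=\sum_{j\neq i}|a_{ij}|,\qquad
T(A):=\{i\in N : |a_{ii}|\leq r_i(A)\}.$$
A matrix $A=[a_{ij}]\in\mathbb{C}^{n\times n}$ is DD (diagonally
dominant) if $|a_{ii}|\geq r_i(A)$ for all $i$. It is an H-matrix if
$T(AD)=\emptyset$ for some positive diagonal matrix $D$. A zero on the
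diagonal rules this out. When there is none, we define the nonnegative
Jacobi matrix $B(A)=[b_{ij}]$ by
$$b_{ii}:=0,\qquad b_{ij}:=|a_{ij}|/|a_{ii}|\quad(i\neq j).$$
It is classical that $A$ is an H-matrix exactly when $\rho(B(A))<1$
(see \cite{bp}).

A {\em nonzero elements chain}, or simply a {\em chain}, from $i_0$ to
$i_r$ is a sequence of nonzero entries
$b_{i_0i_1},\ldots,b_{i_{r-1}i_r}$. We allow $r=0$. A chain with
$r\geq 1$ and $i_r=i_0$ is a {\em cycle}.

Our starting point is the main theorem of Mora\v{c}a (\cite{mor}). Its
sufficiency part goes back to Shivakumar and Chew in 1974
(\cite{shiv}) and, in an equivalent form, to Farid in 1995
(\cite{far}). See also Azimzadeh and Forsyth (\cite{af}).

\begin{theor}\label{old}
A DD matrix $A$ with nonzero diagonal entries is an H-matrix if and
only if from every index in $T(A)$ there is a chain to an index outside
$T(A)$.
\end{theor}

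In 2019 Azimzadeh (\cite{az}) related the lengths of these chains to
the powers of $B(A)$. His result contains the following test.

\begin{theor}\label{oldpower}
A DD matrix $A$ with nonzero diagonal entries is an H-matrix if and
only if $\|B(A)^n\|_\infty<1$.
\end{theor}

Azimzadeh and Bayraktar (\cite{ab}) carried the chain criterion over to
tensors, again under row dominance. For partitioned matrices, Feingold
and Varga (\cite{fv}) introduced a dominance condition on the sum of
the norms of the blocks in a block row, and Kolotilina (\cite{kol})
gave singularity criteria for nonstrictly block diagonally dominant
matrices. Tests by powers were studied by Ma\v{r}\'{\i}k and Pt\'ak for
matrices with entries of arbitrary sign. If $\|C\|\leq 1$, then
$\rho(C)<1$ is equivalent to $\|C^q\|<1$, where the least $q$ valid for
all $C$ is $n^2-n+1$ for the maximum norm (\cite{mp}) and $n$ for the
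Euclidean norm (\cite{ptak}).

The hypothesis of Theorems \ref{old} and \ref{oldpower} says that
$\|B(A)\|_\infty\leq 1$. We replace it by a more general one. Fix a
partition of $N$ into nonempty blocks $N_1,\ldots,N_m$, of sizes
$n_1,\ldots,n_m$, and exponents $p_1,\ldots,p_m\in(1,\infty)$. Let
$x_\alpha$ be the part of $x$ indexed by $N_\alpha$, and put
\begin{equation}\label{norm}
\|x\|:=\max_{1\leq\alpha\leq m}\|x_\alpha\|_{p_\alpha}.
\end{equation}
The induced matrix norm is also written $\|\cdot\|$. The case $m=n$ is
the maximum norm, and $m=1$ is the $\ell_p$ norm. A block with exponent
$\infty$ can be included by splitting it into singletons.

\begin{df}
A matrix $A$ is DD in the norm {\em(\ref{norm})} if its diagonal
entries are nonzero and $\|B(A)\|\leq 1$.
\end{df}

Let $B\geq 0$ and $\|B\|\leq 1$. We write $\alpha\to\beta$, and call
$\beta$ a {\em successor} of $\alpha$, if the block $B_{\alpha\beta}$
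is nonzero. Here $\beta=\alpha$ is allowed. Put
$$S_\alpha:=\{z\in\mathbb{R}^{N_\alpha}: z\geq 0,\ \|z\|_{p_\alpha}=1\}.$$

\begin{df}\label{sel}
A {\em maximizer} for $\alpha$ is a vector $x\geq 0$ such that
$\|x\|\leq 1$, $(Bx)_\alpha\in S_\alpha$, and $x_\beta=0$ unless
$\alpha\to\beta$. A {\em selection} $\xi$ consists of one maximizer
$\xi^\alpha$ for each $\alpha$ that has one. It is {\em full} if the
support of each $\xi^\alpha$ contains the supports of all maximizers
for $\alpha$.

Let $T_\xi$ consist of the indices $i\in N_\alpha$, over all these
$\alpha$, for which $(B\xi^\alpha)_i>0$. For such $i$, the {\em gain}
of an entry $b_{ij}\neq 0$ is
$$g_{ij}:=\xi^\alpha_j/(B\xi^\alpha)_i,$$
and the gain of a chain in $T_\xi$ is the product of the gains of its
entries.

The selection is {\em chained} if from every index in $T_\xi$ there is
a chain either to an index outside $T_\xi$, or to a cycle in $T_\xi$
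whose gain is different from $1$.
\end{df}

For $m=n$ and $B=B(A)$, row $i$ has a maximizer exactly when
$i\in T(A)$, and that maximizer is the indicator vector of
$\{j:b_{ij}\neq 0\}$. So there is only one selection, $T_\xi=T(A)$, and
all gains equal $1$. In this case ``chained'' is the condition of
Theorem \ref{old}.

Our main result, Theorem \ref{main}, states that for a matrix which is
DD in the norm (\ref{norm}),
$$A\mbox{ is an H-matrix}\iff\mbox{every selection is chained}
\iff\|B(A)^n\|<1,$$
and that one full selection suffices when the exponents are equal. Thus
the power $n$ works for every partition and all exponents in
$(1,\infty)$, although for $m=n$ matrices with arbitrary signs already
need $n^2-n+1$. We do not treat the exponent $1$ in a norm
(\ref{norm}) with several blocks.

Some ingredients of the proofs are known. Norm-attaining vectors of
nonnegative matrices in $\ell_p$ norms were studied by Boyd
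(\cite{boyd}) and Grz\k{a}\'slewicz (\cite{grz}); see \cite{ght} for
recent work. The concavity obtained by passing to $p$th powers appears
in \cite{st}, the link between cycle products and diagonal scaling in
\cite{es}, and the counting of dimensions in Pt\'ak's Euclidean theorem
(\cite{ptak}). For the norm (\ref{norm}) that count does not apply
directly, since the norm-attaining vectors need not form a convex set
after passing to powers, even for one block row. We overcome this by
letting every block row choose its input independently, and by treating
the exponents in increasing order.

\section{Characterization of H-matrices that are DD in a block norm}

Until Theorem \ref{main}, $B$ is any nonnegative matrix with
$\|B\|\leq 1$. We begin with two lemmas about a single block row.

\begin{lm}\label{tight}
Let $x\geq 0$, $\|x\|\leq 1$ and $z:=(Bx)_\alpha\in S_\alpha$. Then
$x_\beta\in S_\beta$ for every successor $\beta$ of $\alpha$. Moreover,
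there are positive numbers $\lambda_\beta$, indexed by these successors
and with sum $1$, such that
\begin{equation}\label{lagr}
\sum_{i\in N_\alpha}z_i^{p_\alpha-1}b_{ij}=\lambda_\beta\,x_j^{p_\beta-1}
\qquad(\alpha\to\beta,\ j\in N_\beta).
\end{equation}
In particular, for such $j$ we have $x_j>0$ if and only if
$z_ib_{ij}>0$ for some $i\in N_\alpha$.
\end{lm}
{\em Proof.} If $\alpha\to\beta$ and $\|x_\beta\|_{p_\beta}<1$, we can
slightly increase all entries of $x_\beta$ and stay in the unit ball.
This strictly increases $\|(Bx)_\alpha\|_{p_\alpha}$, contrary to
$\|B\|\leq 1$.

Put $y:=z^{[p_\alpha-1]}$. By H\"older's inequality,
$y^T(Bv)_\alpha\leq\|(Bv)_\alpha\|_{p_\alpha}\leq 1$ whenever
$\|v\|\leq 1$, with equality for $v=x$. Hence $x_\beta$ maximizes the
linear form with coefficient vector $B_{\alpha\beta}^Ty$ on the unit
ball of $\ell_{p_\beta}$. The equality case of H\"older's inequality
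gives (\ref{lagr}), with
$\lambda_\beta=y^TB_{\alpha\beta}x_\beta\geq 0$. These numbers add up
to $y^Tz=1$. If $\lambda_\beta=0$, replacing $x_\beta$ by zero keeps
$y^T(Bx)_\alpha=1$, and so keeps $(Bx)_\alpha\in S_\alpha$. This
contradicts the first assertion. $\Box$

\vspace{0.3cm}

We call a successor $\beta$ of $\alpha$ {\em lower}, {\em level} or
{\em higher} according as $p_\beta<p_\alpha$, $p_\beta=p_\alpha$ or
$p_\beta>p_\alpha$. Once the input from the lower successors is fixed,
the maximizers have a rigid form.

\begin{lm}\label{rigid}
Fix $\alpha$, and fix $v_\beta\in S_\beta$ for each lower successor
$\beta$. Let $X$ be the set of maximizers $x$ for $\alpha$ with
$x_\beta=v_\beta$ for all these $\beta$, and suppose that
$X\neq\emptyset$. Then some $\eta\in X$ has a support containing the
supports of all elements of $X$.

Take any such $\eta$. Split its support into the classes of the
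equivalence relation generated by the pairs $j,k$ with $b_{ij}b_{ik}>0$
for some $i\in N_\alpha$. For a class $C$, put
$$R_C:=\{i\in N_\alpha: b_{ij}>0\mbox{ for some }j\in C\},$$
and call $C$ {\em free} if it meets only level successors. Then:
\begin{enumerate}
\item the sets $R_C$ are nonempty and partition the support of
$(B\eta)_\alpha$;
\item for each $x\in X$ there are numbers $t_C\geq 0$, equal to $1$
unless $C$ is free, such that $x=t_C\eta$ on $C$ and $Bx=t_CB\eta$ on
$R_C$.
\end{enumerate}
\end{lm}
{\em Proof.} Write $p=p_\alpha$. Let $\cal D$ be the set of vectors
$u\geq 0$ that vanish outside the successors of $\alpha$, equal
$v_\beta^{[p]}$ on the lower successors, and satisfy
\begin{equation}\label{ball}
\sum_{j\in N_\beta}u_j^{p_\beta/p}\leq 1
\end{equation}
on the other successors. Since $p_\beta/p\geq 1$ in (\ref{ball}), the
set $\cal D$ is convex. For $i\in N_\alpha$ put
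$$\varphi_i(u):=\Big(\sum_j b_{ij}u_j^{1/p}\Big)^p.$$
Minkowski's inequality for the exponent $1/p<1$ gives
\begin{equation}\label{mink}
\varphi_i(u+u')\geq\varphi_i(u)+\varphi_i(u'),
\end{equation}
with equality only if the restrictions of $u$ and $u'$ to
$\{j:b_{ij}>0\}$ are linearly dependent. Being homogeneous of degree
one, $\varphi_i$ is concave.

We have $\sum_i\varphi_i\leq 1$ on $\cal D$, and
$X^{[p]}:=\{x^{[p]}:x\in X\}$ is the subset of $\cal D$ where equality
holds. Therefore $X^{[p]}$ is convex, and any two of its elements give
equality in (\ref{mink}) for every $i$. Averaging finitely many
elements of $X^{[p]}$ produces one of largest support, so $\eta$
exists.

Every $j$ in the support of $\eta$ has $b_{ij}>0$ for some
$i\in N_\alpha$, by Lemma \ref{tight}, and no row meets two different
classes. This proves the first statement.

For a higher successor $\beta$, the left side of (\ref{ball}) is a
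strictly convex function of $u_\beta$. By Lemma \ref{tight} it equals
$1$ on the convex set $X^{[p]}$. Thus $x_\beta=\eta_\beta$ for all
$x\in X$, and the same holds for lower successors by definition. Now
let $x\in X$. Equality in (\ref{mink}) for $x^{[p]}$ and $\eta^{[p]}$
shows that $x_j/\eta_j$ has a constant value $t_C$ on each class $C$.
If $C$ meets a lower or a higher successor, then $t_C=1$. Finally, $x$
vanishes outside the support of $\eta$, so for $i\in R_C$ we get
$(Bx)_i=\sum_{j\in C}b_{ij}x_j=t_C(B\eta)_i$. $\Box$

\vspace{0.3cm}

These lemmas already yield the chain criterion.

\begin{theor}\label{chain}
Let $B\geq 0$ and $\|B\|\leq 1$. Then $\rho(B)<1$ if and only if every
selection is chained. If $p_\beta\geq p_\alpha$ whenever
$\alpha\to\beta$, then full selections exist, and any one of them is
chained if and only if $\rho(B)<1$.
\end{theor}
{\em Proof.} Suppose that a selection $\xi$ is not chained, the
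condition failing at $i_0\in T_\xi$. Let $\Omega$ be the set of indices
reached by chains from $i_0$. Then $\Omega\subseteq T_\xi$, and every
cycle in $\Omega$ has gain $1$. For $j\in\Omega$ let $x_j$ be the
largest gain of a chain from $i_0$ to $j$. The maximum exists, since
deleting a cycle does not change the gain. Put $x_j=0$ outside
$\Omega$. For $i\in\Omega$ and $b_{ij}>0$ we have $x_j\geq x_ig_{ij}$,
and hence
$$(Bx)_i\geq x_i\sum_{j:\,b_{ij}>0}b_{ij}g_{ij}=x_i.$$
So $Bx\geq x\geq 0$ and $x_{i_0}\geq 1$, which gives $\rho(B)\geq 1$.

Conversely, let $\rho(B)=1$. By the Perron--Frobenius theorem there is
$x\geq 0$ with $Bx=x$ and $\|x\|=1$. Put
$$M_0:=\{\alpha: x_\alpha\in S_\alpha\},\qquad
\Omega:=\{i\in N_\alpha:\alpha\in M_0,\ x_i>0\}\neq\emptyset.$$
By Lemma \ref{tight}, $M_0$ contains the successors of its elements,
and $i\in\Omega$, $b_{ij}>0$ imply $j\in\Omega$. For $\alpha\in M_0$,
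the vector $x^\alpha$ obtained from $x$ by erasing the blocks that are
not successors of $\alpha$ is a maximizer. Choose a selection with
$\xi^\alpha=x^\alpha$ for $\alpha\in M_0$. Then
\begin{equation}\label{bal}
\Omega\subseteq T_\xi,\qquad g_{ij}=x_j/x_i\quad(i\in\Omega,\ b_{ij}>0).
\end{equation}
No chain leaves $\Omega$, and all cycles in $\Omega$ have gain $1$. So
this selection is not chained.

Finally, assume that there are no lower successors. Then Lemma
\ref{rigid} applies to the set of all maximizers for $\alpha$, so full
selections exist. Let $\xi$ be one, let $\rho(B)=1$, and take $x$ as
above. For $i\in\Omega\cap N_\alpha$, apply Lemma \ref{rigid} with
$\eta=\xi^\alpha$ to the maximizer $x^\alpha$. Since
$(Bx^\alpha)_i=x_i>0$, the index $i$ lies in some $R_C$ with $t_C>0$,
and
$$x_i=t_C(B\xi^\alpha)_i,\qquad x_j=t_C\xi^\alpha_j\quad(b_{ij}>0).$$
Thus (\ref{bal}) holds for $\xi$ too, and $\xi$ is not chained. $\Box$

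\vspace{0.3cm}

We turn to the powers of $B$. Call a set $Y\subseteq S_\alpha$
{\em flat} if $Y^{[p_\alpha]}$ is empty or is the intersection of an
affine subspace with the nonnegative orthant. Let $\dim Y$ be the
dimension of the affine hull of $Y^{[p_\alpha]}$, with
$\dim\emptyset=-1$. For $Y\neq\emptyset$, let $\delta(Y)$ be the
diameter of $Y^{[p_\alpha]}$ in the $\ell_1$ norm.

The set $S_\alpha$ is flat, of dimension $n_\alpha-1$. A flat set is
determined by that affine hull, so a proper flat subset of a flat set
has smaller dimension.

\begin{lm}\label{flat}
Fix $\alpha$ and $v_\beta$, and define $X$, as in Lemma
{\em\ref{rigid}}. For each level successor $\beta$ let
$Y_\beta\subseteq S_\beta$ be flat. Then
$$Y:=\{(Bx)_\alpha: x\in X,\ x_\beta\in Y_\beta
\mbox{ for all level successors }\beta\}$$
is flat. If $Y\neq\emptyset$, there are positive numbers
$\lambda_\beta$, indexed by {\em all} successors of $\alpha$ and with
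sum $1$, such that
\begin{equation}\label{diam}
\delta(Y)\leq\sum_{\beta\ {\rm level}}\lambda_\beta\,\delta(Y_\beta).
\end{equation}
\end{lm}
{\em Proof.} We may assume $Y\neq\emptyset$. Write $p=p_\alpha$, take
$\eta$ from Lemma \ref{rigid}, and put $z:=(B\eta)_\alpha$. For a
nonnegative vector $\theta=(\theta_C)$, let $x(\theta)$ equal
$\theta_C^{1/p}\eta$ on each class $C$ and zero elsewhere. Every
element of $X$ has this form, and
$$\big((Bx(\theta))_\alpha\big)^{[p]}=\Psi(\theta),$$
where $\Psi$ is the linear map for which $\Psi(\theta)$ equals
$\theta_Cz^{[p]}$ on $R_C$ and zero elsewhere.

The vector $x(\theta)$ satisfies the conditions in the definition of
$Y$ exactly when
\begin{itemize}
\item $\theta_C=1$ for every class that is not free;
\item $x(\theta)_\beta^{[p]}$ lies in the affine hull of
$Y_\beta^{[p]}$ for every level successor $\beta$;
\item the entries of $\Psi(\theta)$ have sum $1$.
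\end{itemize}
These conditions are affine in $\theta$, so they define an affine
subspace $\Lambda$. The sets $R_C$ are nonempty and disjoint, and $z$
is positive on them. Hence $\Psi(\theta)\geq 0$ if and only if
$\theta\geq 0$. It follows that $Y^{[p]}$ is the intersection of
$\Psi(\Lambda)$ with the nonnegative orthant, and $Y$ is flat.

Take $\lambda_\beta$ from Lemma \ref{tight}, applied to $\eta$. For a
free class $C$, multiply (\ref{lagr}) by $\eta_j$ and sum over
$j\in C$. This gives
$$\sum_{i\in R_C}z_i^p=\sum_{\beta\ {\rm level}}\lambda_\beta
\sum_{j\in C\cap N_\beta}\eta_j^p.$$
Two nonnegative vectors $\theta,\theta'\in\Lambda$ differ only on free
classes. Multiplying the last identity by $|\theta_C-\theta'_C|$ and
summing over $C$, we obtain
$$\|\Psi(\theta)-\Psi(\theta')\|_1=\sum_{\beta\ {\rm level}}\lambda_\beta
\big\|x(\theta)_\beta^{[p]}-x(\theta')_\beta^{[p]}\big\|_1,$$
which implies (\ref{diam}). $\Box$

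\vspace{0.3cm}

Define subsets of $S_\alpha$ by $Z_\alpha^0:=S_\alpha$ and
$$Z_\alpha^{t+1}:=\{(Bx)_\alpha: x\mbox{ is a maximizer for }\alpha,\
x_\beta\in Z_\beta^t\mbox{ whenever }\alpha\to\beta\}.$$
Different block rows may use different vectors $x$ here. So these sets
contain more than the actual orbits of $B$, but they still detect
$\rho(B)<1$.

\begin{lm}\label{sets}
The sets $Z_\alpha^t$ have the following properties.
\begin{enumerate}
\item $Z_\alpha^{t+1}\subseteq Z_\alpha^t$.
\item If $\alpha\to\beta$ and $Z_\beta^t=\emptyset$, then
$Z_\alpha^{t+1}=\emptyset$.
\item If $\|B^k\|=1$, then $Z_\alpha^k\neq\emptyset$ for some $\alpha$.
\item If $\rho(B)<1$, then all $Z_\alpha^t$ are empty for large $t$.
\end{enumerate}
\end{lm}
{\em Proof.} The first statement follows by induction, and the second
from the definition. For the third, choose $x\geq 0$ with
$\|x\|=\|B^kx\|=1$. By Lemma \ref{tight} and induction on $t$, whenever
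$(B^tx)_\alpha$ lies in $S_\alpha$ it lies in $Z_\alpha^t$. For the
fourth, induction shows that every $z\in Z_\alpha^t$ satisfies
$z\leq(B^te)_\alpha$. Since $z$ is a unit vector and $B^te\to 0$, no
such $z$ exists for large $t$. $\Box$

\vspace{0.3cm}

A {\em final class} is a strongly connected component $K$ of the
relation $\to$ that contains all successors of its elements. Put
$n_K:=\sum_{\alpha\in K}n_\alpha$. The family
$(Z_\alpha^t)_{\alpha\in K}$ determines the next one by a rule that
does not depend on $t$. Therefore the last part of Lemma \ref{sets}
shows that, if $\rho(B)<1$,
\begin{equation}\label{stall}
Z_\alpha^{t+1}=Z_\alpha^t\ \mbox{ for all }\alpha\in K
\quad\Longrightarrow\quad
Z_\alpha^t=\emptyset\ \mbox{ for all }\alpha\in K.
\end{equation}

\begin{lm}\label{final}
If $\rho(B)<1$ and $K$ is a final class, then
$Z_\alpha^{n_K}=\emptyset$ for all $\alpha\in K$.
\end{lm}
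{\em Proof.} Consider first the special case in which all exponents in
$K$ are equal. All successors are then level, so by Lemma \ref{flat}
and induction every $Z_\alpha^t$ with $\alpha\in K$ is flat. The
integer $\sum_{\alpha\in K}(1+\dim Z_\alpha^t)$ equals $n_K$ at $t=0$.
By (\ref{stall}) it strictly decreases as long as it is positive. So it
is zero at $t=n_K$.

Now suppose that $K$ has $r\geq 2$ different exponents. Let
$L_1,\ldots,L_r$ be the groups of blocks in $K$ with a common exponent,
in increasing order of the exponent. Put
$$t_0:=0,\qquad t_l:=t_{l-1}+\sum_{\alpha\in L_l}(n_\alpha-1),$$
so that $t_r=n_K-|K|$. Assume, for a contradiction, that
$Z_\alpha^{n_K}\neq\emptyset$ for some $\alpha\in K$. Every block in
$K$ is reached from $\alpha$ in at most $|K|-1$ steps. By the first two
parts of Lemma \ref{sets},
\begin{equation}\label{alive}
Z_\beta^t\neq\emptyset\qquad(\beta\in K,\ t\leq t_r+1).
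\end{equation}

We claim that $Z_\beta^{t_l}$ is a single point for every
$\beta\in L_1\cup\cdots\cup L_l$. There is nothing to prove for $l=0$.
Assume the claim for $l-1$, and write $Z_\beta^{t_{l-1}}=\{v_\beta\}$
for the blocks $\beta$ of the earlier groups. Put $d:=t_l-t_{l-1}$. For
$\alpha\in L_l$ let $Y_\alpha^0:=S_\alpha$, and let $Y_\alpha^{\tau+1}$
be the set $Y$ of Lemma \ref{flat}, formed with these $v_\beta$ and
with $Y_\beta=Y_\beta^\tau$. Induction on $\tau$ shows that these sets
are flat, that they decrease with $\tau$, and that
$$Z_\alpha^{t_{l-1}+\tau}\subseteq Y_\alpha^\tau.$$
By (\ref{alive}), they are nonempty for $\tau\leq d$.

The sum of their dimensions over $\alpha\in L_l$ equals $d$ at
$\tau=0$. If it strictly decreases in each of the first $d$ steps, then
all $Y_\alpha^d$ are single points. Otherwise there is $\tau<d$ with
$Y_\alpha^{\tau+1}=Y_\alpha^\tau$ for all $\alpha\in L_l$. Writing
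$\delta_\alpha:=\delta(Y_\alpha^\tau)$, we get from (\ref{diam})
$$\delta_\alpha\leq\sum_{\beta\in L_l,\ \alpha\to\beta}
\lambda_{\alpha\beta}\,\delta_\beta\qquad(\alpha\in L_l),$$
where the $\lambda_{\alpha\beta}$ are positive and have sum $1$ over
all successors of $\alpha$. Suppose that the largest $\delta_\alpha$ is
positive. If $\alpha$ attains it, then all successors of $\alpha$ must
lie in $L_l$ and attain it too. We obtain a nonempty subset of $L_l$
that is closed under taking successors. This is impossible, because $K$
is strongly connected and $L_l\neq K$. Hence all $\delta_\alpha$
vanish, and again all $Y_\alpha^d$ are single points.

Consequently $Z_\alpha^{t_l}$ is a single point for $\alpha\in L_l$.
For the earlier groups the same follows from monotonicity and
(\ref{alive}). The claim is proved.

For $l=r$ it says that all $Z_\beta^{t_r}$, $\beta\in K$, are single
points. Their subsets $Z_\beta^{t_r+1}$ are nonempty by (\ref{alive}),
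so they are the same points. This contradicts (\ref{stall}). $\Box$

\begin{theor}\label{power}
Let $B\geq 0$ and $\|B\|\leq 1$. Then $\rho(B)<1$ if and only if
$\|B^n\|<1$.
\end{theor}
{\em Proof.} One direction follows from $\rho(B)^n\leq\|B^n\|$. Let
$\rho(B)<1$. From any block $\alpha$, some final class $K$ is reached
in at most $m-|K|\leq n-n_K$ steps. Lemma \ref{final} and the first two
parts of Lemma \ref{sets} give $Z_\alpha^n=\emptyset$. By the third
part, $\|B^n\|\neq 1$, and so $\|B^n\|<1$. $\Box$

\vspace{0.3cm}

We can now state the characterization in full. For $m=n$ it reduces to
Theorems \ref{old} and \ref{oldpower}.

\begin{theor}\label{main}
Let $A\in\mathbb{C}^{n\times n}$ be DD in the norm {\em(\ref{norm})},
for any partition and any exponents $1<p_\alpha<\infty$, and let
$B=B(A)$. The following are equivalent:
\begin{enumerate}
\item $A$ is an H-matrix;
\item for every selection $\xi$, each index in $T_\xi$ has a nonzero
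elements chain to an index outside $T_\xi$, or to a cycle in $T_\xi$
with gain different from $1$;
\item $\|B^n\|<1$.
\end{enumerate}
If $p_\beta\geq p_\alpha$ whenever $\alpha\to\beta$, in particular if
all exponents are equal, it is enough to check the second condition for
one full selection.

For all $1\leq m\leq n$ and $1<p<\infty$, there is a partition into $m$
blocks, all with exponent $p$, for which $n$ cannot be replaced by
$n-1$ in the third condition.
\end{theor}
{\em Proof.} Since $A$ is an H-matrix exactly when $\rho(B)<1$, only
the last statement does not follow from Theorems \ref{chain} and
\ref{power}. Take the residue classes modulo $m$ as blocks. Let
$b_{i,i+1}=1$ for $i<n$, let all other entries of $B$ vanish, and put
$A:=I-B$. The entries of $(Bx)_\alpha$ are distinct entries of a single
block of $x$, possibly together with a zero. So $\|B\|\leq 1$. Also
$\rho(B)=0$, while $B^{n-1}$ maps the last unit vector to the first.
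Thus $A$ is an H-matrix and $\|B^{n-1}\|=1$. $\Box$

\vspace{0.3cm}

Theorems \ref{chain} and \ref{power} use nothing about $B$ except
$B\geq 0$ and $\|B\|\leq 1$, so they also apply to other splittings.
Let ${\cal M}(A)$ be the comparison matrix, with diagonal entries
$|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

\begin{cor}\label{split}
Let ${\cal M}(A)=P-Q$, where $P^{-1}\geq 0$ and $Q\geq 0$, and suppose
that $B:=P^{-1}Q$ satisfies $\|B\|\leq 1$. Then the three conditions of
Theorem {\em\ref{main}}, with chains taken in this $B$, are equivalent.
\end{cor}
{\em Proof.} The matrix $A$ is an H-matrix exactly when ${\cal M}(A)$
has a nonnegative inverse. By the regular splitting theorem (see
\cite{bp}), this is equivalent to $\rho(P^{-1}Q)<1$. $\Box$

\vspace{0.3cm}

For example, suppose that the diagonal blocks of $A$ are H-matrices,
and let $P$ be the block diagonal part of ${\cal M}(A)$. Then
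$\|B\|\leq 1$ holds whenever ${\cal M}(A)$ is block diagonally dominant
in the sense of \cite{fv}, with the norms $\ell_{p_\alpha}$ on the
blocks. Our hypothesis only bounds the norm of each whole block row,
not the sum of the norms of its blocks. Applying Theorem \ref{power} to
$B^T$ also gives the test $\|B^n\|<1$ for the dual norms
$\sum_\alpha\|x_\alpha\|_{q_\alpha}$, $1<q_\alpha<\infty$.

With a common exponent, the blocks may be weighted and may overlap.

\begin{cor}\label{overlap}
Let $1<p<\infty$, and let $W=[w_{\alpha i}]$ be a nonnegative
$m\times n$ matrix with $s$ nonzero entries and no zero row or column.
Put
$$f_\alpha(x):=\sum_iw_{\alpha i}|x_i|^p,\qquad
\|x\|_W:=\max_\alpha f_\alpha(x)^{1/p}.$$
If $A$ has nonzero diagonal entries and $\|B(A)\|_W\leq 1$, then $A$ is
an H-matrix if and only if $\|B(A)^s\|_W<1$.
\end{cor}
{\em Proof.} Write $B=B(A)$. By (\ref{mink}), the function
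$u\mapsto f_\alpha(Bu^{[1/p]})$ is concave on the standard simplex. It
is bounded there by $\max_\beta\sum_jw_{\beta j}u_j$. The minimax
theorem and homogeneity give a probability vector
$(\lambda_{\alpha\beta})_\beta$ such that, for $x\geq 0$,
\begin{equation}\label{mm}
f_\alpha(Bx)\leq\sum_j\omega_{\alpha j}x_j^p,\qquad
\omega_{\alpha j}:=\sum_\beta\lambda_{\alpha\beta}w_{\beta j}.
\end{equation}
In particular, $w_{\alpha i}b_{ij}>0$ implies $\omega_{\alpha j}>0$.

Consider vectors $y$ indexed by the $s$ pairs $(\alpha,i)$ with
$w_{\alpha i}>0$, with the norm
$\max_\alpha(\sum_iw_{\alpha i}|y_{\alpha i}|^p)^{1/p}$. After a
positive diagonal scaling, this is a norm of the form (\ref{norm}).
Define a nonnegative matrix $\widehat B$ by
$$(\widehat By)_{\alpha i}:=\sum_jb_{ij}\bar y^\alpha_j,\qquad
\bar y^\alpha_j:=\omega_{\alpha j}^{-1}
\sum_\beta\lambda_{\alpha\beta}w_{\beta j}y_{\beta j},$$
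with $\bar y^\alpha_j:=0$ if $\omega_{\alpha j}=0$. Inequality
(\ref{mm}) and Jensen's inequality show that $\|\widehat B\|\leq 1$.
The map $(Ex)_{\alpha i}:=x_i$ is an isometry, $Ee=e$, and
$\widehat BE=EB$. Hence $\widehat B^ke=EB^ke$ for all $k$, so that
$\rho(\widehat B)=\rho(B)$, and $\|B^s\|_W\leq\|\widehat B^s\|$. If
$\rho(B)<1$, Theorem \ref{power} gives $\|B^s\|_W<1$. The converse is
immediate. $\Box$

\vspace{0.3cm}

We close with two examples. The first shows that the cycles are needed:
beyond ordinary diagonal dominance, the zero pattern and the set
$T_\xi$ no longer decide whether $A$ is an H-matrix.

\begin{ex}{\em
Take $m=1$, $p_1=2$, and
$$A=\begin{bmatrix}5&-3&-4\\-4&5&0\\-3&0&5\end{bmatrix},\qquad
A'=\begin{bmatrix}5&-3&-4\\-3&5&0\\-4&0&5\end{bmatrix}.$$
Neither matrix is DD by rows or by columns. For both of them
$\|Bx\|_2^2=x_1^2+(3x_2+4x_3)^2/25$, so both are DD in the Euclidean
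norm. For both, $\xi=(5,3,4)^T/\sqrt{50}$ is a full selection and
$T_\xi=N$. For $A$, the cycle $b_{12},b_{21}$ has gain
$\frac35\cdot\frac54\neq 1$ and is reached from every index, so $A$ is
an H-matrix. For $A'$ all cycles have gain $1$, and indeed $A'\xi=0$.}
\end{ex}

The second shows that the H\"older norms on the blocks cannot be
replaced by arbitrary absolute norms.

\begin{ex}{\em
Let $h(\sigma):=1$ on $[0,\frac12]$ and $h(\sigma):=4\sigma(1-\sigma)$
on $[\frac12,1]$. Since $h$ is concave and nonincreasing, the set
$\{|x_2|\leq 1,\ |x_1|\leq h(|x_2|)\}$ is the unit ball of an absolute
norm $\nu$. For $0<r<1$ put
$$C_r:=\begin{bmatrix}r^2&4r(1-r)\\0&r\end{bmatrix},\qquad
\gamma(\sigma):=\begin{bmatrix}4\sigma(1-\sigma)\\ \sigma\end{bmatrix}.$$
Then $C_r\gamma(\sigma)=\gamma(r\sigma)$. For $0\leq\sigma\leq 1$ we
have $\nu(\gamma(\sigma))\leq 1$, with equality if $\sigma\geq\frac12$,
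and every nonnegative vector in the unit ball is at most some
$\gamma(\sigma)$. Hence $C_r$ has norm at most $1$, and $C_r^k$ has
norm $1$ as long as $r^k\geq\frac12$.

On $\mathbb{C}^4$ use the maximum of the $\nu$-norms of the two halves
of a vector, and let
$$A_r:=\begin{bmatrix}I&-C_r\\-C_r&I\end{bmatrix}.$$
Then $\|B(A_r)\|\leq 1$ and $\rho(B(A_r))=r$, so $A_r$ is an H-matrix.
Yet, given $k$, we have $\|B(A_r)^k\|=1$ for all $r\geq 2^{-1/k}$. For
this norm, no fixed power characterizes the H-matrices.}
\end{ex}

\end{document}
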